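# ON THE FASTEST EFFICIENT SAMPLING RATES IN SIMULATION-BASED RECURSIONS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recursions that seek the zero of a smooth map $f:\mathbb R^d\to\mathbb R^d$ with $\|Df-I\|\le1/2$. Each iteration makes one simulation call, at the current iterate, which estimates $f$ and its first $q-1$ derivatives ($q\ge2$). Pasupathy, Glynn, Ghosh, and Hashemi showed that a recursion of order $q$ keeps the canonical Monte Carlo rate under sample sizes $m_{k+1}=\lambda m_k^t$ when $t<q$. We ask how large $t$ can be if the recursion may use its entire history. We construct recursions that are efficient beyond $t=q$ under a first-moment assumption, and prove lower bounds for all randomized recursions under Gaussian noise. The bounds match when $d=1$ and when $q=2$. For scalar problems the threshold is an explicit algebraic number, equal to $q+\frac12+o(1)$ for large $q$, whereas exact data permit orders approaching $q+1$. For Newton's information ($q=2$) it is approximately $2.4812$, $2.2131$, $2.1080$, and $2.0561$ in dimensions one to four, and in every dimension it is determined by an interpolation problem for cubic forms. In all cases the threshold $\tau$ satisfies $\lfloor q/2\rfloor\le(\tau-q)\tau^d\le\lfloor q/2\rfloor+\frac12$.

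## 1. INTRODUCTION

Suppose a simulation estimates a function and some of its derivatives with error of order $m^{-\alpha}$ after effort $m$. A root-finding recursion built on this simulation is called *efficient* if its error is $\mathcal O_p(W^{-\alpha})$ after total effort $W$. Pasupathy, Glynn, Ghosh, and Hashemi [9] relate efficiency to the speed of the underlying deterministic recursion. Their widest efficient regime [9, Theorem 6.8] belongs to recursions of order $q>1$. Under moment and global decrease conditions, it includes $m_{k+1}=\lambda m_k^t$ for all $t\in(1,q)$. A large $t$ is useful because effort $W$ is then reached in only about $\log\log W/\log t$ simulation calls.

The recursions in [9] discard each observation after one step. With exact data, this is known to be wasteful. For a scalar equation, the values $f,\dots,f^{(q-1)}$ at the current iterate give order $q$, while interpolating earlier values as well gives orders approaching $q+1$ [12]. Brent, Winograd, and Wolfe [4] proved that $q+1$ cannot be exceeded. In a simulation, however, old observations come from much smaller samples. This raises three questions.

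- *Q.1* Can old observations extend the efficient regime beyond $t=q$?
- *Q.2* If so, does the regime extend to the order attainable with exact data?
- *Q.3* What is the exact limit, and how does it depend on the dimension?

Earlier work addresses neighboring questions. Geometric sample growth for gradient methods is studied in [5, 8], and the optimal asymptotic variance for scalar root finding in [14]. Maximal-order theory, including the recent proof of the Kung–Traub conjecture [7], assumes exact evaluations. In that theory, Woźniakowski [13] showed that memory does not raise the order of stationary methods in several variables when the positions of earlier iterates are unrestricted. We avoid this obstruction by perturbing the iterates at random. Brent [3] analyzes particular zero-finding methods with increasing precision, and tensor methods [11] use past evaluations to add higher-order terms to Newton's model. To our knowledge, the threshold for noisy data with memory has not been determined before, even for $d=1$ and $q=2$. Our use of functions that the data cannot distinguish from zero is standard in information-based complexity [4, 10].

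**1.1. Summary and Insight from Main Results.** Our efficiency results need only a first-moment bound on the noise. Our lower bounds use Gaussian noise and cover every recursion that simulates once per iteration at its current iterate.

Theorem 7.1 answers Q.1 affirmatively for all $q\ge2$ and $d\ge1$, and places the threshold between the roots of
$$(t-q)t^d=\lfloor q/2\rfloor\qquad\text{and}\qquad(t-q)t^d=\lfloor q/2\rfloor+\tfrac12 .$$
The answer to Q.2 is therefore negative. For $d=1$ and large $q$, half of the gain from memory survives the noise.

Theorems 7.2 and 7.4 answer Q.3 for $d=1$ and for $q=2$. The scalar threshold depends on the power of two dividing $q$. The threshold for $q=2$ depends on an integer $N_d=d^2/6+\mathcal O(d)$, the number of past iterations used by our optimal recursion. Some values follow.

| $(q,d)$ | $(2,1)$ | $(3,1)$ | $(4,1)$ | $(5,1)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ |
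|---|---|---|---|---|---|---|---|
| Limit in [9] | 2 | 3 | 4 | 5 | 2 | 2 | 2 |
| Threshold | 2.4812 | $2+\sqrt2$ | 4.4994 | $3+\sqrt6$ | 2.2131 | 2.1080 | 2.0561 |

The lower bounds apply to every deterministic schedule with $m_{k+1}/m_k\to\infty$. They show failure on almost every member of a family of maps that are polynomial near their zeros, so assuming more smoothness does not help.

**1.2. Paper Organization.** Sections 2 and 3 set up the problem, and Section 4 gives an example. Section 5 constructs the efficient recursion, and Section 6 develops the lower bounds. The thresholds are derived in Section 7, and Section 8 concludes.

## 2. NOTATION AND CONVENTION

(i) Integers $q\ge2$ and $d\ge1$ are fixed. (ii) $Jf(x)$ lists the partial derivatives of $f$ at $x$ of orders $0,\dots,q-1$. (iii) The norm of a polynomial is the Euclidean norm of its coefficients. (iv) $\mathcal G$ is the space of real polynomials $g=g_q+\dots+g_{2q-1}$ on $\mathbb R^d$, with $g_n$ homogeneous of degree $n$. Homogeneous polynomials are identified with symmetric multilinear forms, written with square brackets. (v) *Generic* means outside a proper algebraic subset. (vi) Positive constants $c,C$ may change from line to line.

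We will use the integers
$$h_l=\big\lfloor\tfrac12\lceil q/2^{l-1}\rceil\big\rfloor,\qquad H_l=h_1+\dots+h_l=q-\lceil q/2^l\rceil,\qquad H_0=0 .$$
The $h_l$ are nonincreasing, they sum to $q-1$, and $q-H_l-h_l\in\{0,1\}$. Let $v$ be the least positive integer such that $2^v$ does not divide $q$. Then $h_l=\lfloor q/2^l\rfloor$ for $l\le v$. Also, $q-H_l-h_l$ equals $0$ for $l<v$ and $1$ for $l=v$.

For a univariate polynomial $\varphi(x)=\sum_{n=0}^{q-1}b_nx^{q+n}$,
$$x^{-i}\varphi^{(q-i)}(x)=\sum_{n=0}^{q-1}\frac{(q+n)!}{(n+i)!}\,b_nx^n,\qquad 1\le i\le q.\tag{2.1}$$

**Lemma 2.1.** *For $1\le\nu\le q$, any $\nu$ columns of the matrix $\big[(q+n)!/(n+i)!\big]_{1\le i\le\nu,\ 0\le n<q}$ are linearly independent.*

*Proof.* Multiply column $n$ by $(n+\nu)!/(q+n)!$. Row $i$ becomes a monic polynomial in $n$ of degree $\nu-i$, so row operations give a Vandermonde matrix. □

## 3. PROBLEM SETTING AND ASSUMPTIONS

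A *schedule* is a deterministic increasing sequence $m_k\ge1$ with $m_{k+1}/m_k\to\infty$. As in [9], it is SupExponential$(\lambda,t)$ if $m_{k+1}=\lambda m_k^t$. Fix $\alpha>0$ and put $\epsilon_k=m_k^{-\alpha}$. At iteration $k\ge0$, the simulation returns
$$Y_k=Jf(X_k)+\epsilon_k\xi_k .$$
We write $Y_k^0$ for the part of $Y_k$ that estimates $f(X_k)$. A *recursion* chooses $X_{k+1}$ as any measurable function of the past and of fresh random numbers. It may depend on the schedule and on $\alpha$. Let $\mathcal F_k$ denote its history up to and including the choice of $X_{k+1}$.

**3.1. Assumptions.**

**Assumption 3.1.** *The map $f$ is of class $C^{2q}$, and $\|Df(x)-I\|\le1/2$ for all $x$, in operator norm.*

**Assumption 3.2.** *For some constant $\kappa$, $\mathbb E[\|\xi_k\|\mid\mathcal F_{k-1}]\le\kappa$ for all $k$.*

Assumption 3.1 plays the role of the global decrease condition in [9]. It gives a unique zero $x^*$ and the bounds $\frac12\|x-x^*\|\le\|f(x)\|\le\frac32\|x-x^*\|$.

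For lower bounds we use *Gaussian noise*, meaning that each $\xi_k$ is a standard normal vector independent of the past. Fix a smooth, compactly supported function $\chi$ equal to $1$ on the unit ball. For a polynomial map $p$ of degree at most $2q-1$, let
$$f_p(x)=x+\chi(x)p(x).$$
Let $\mathcal P$ be a ball of such $p$, centered at $0$, so small that each $f_p$ satisfies Assumption 3.1 and has $\|x^*\|\le1/2$.

**3.2. Work and Efficiency.** Producing $X_{k+1}$ takes work $W_k=\sum_{j\le k}m_j\sim m_k$. A recursion is *efficient* on $f$ if $W_k^\alpha\|X_{k+1}-x^*\|=\mathcal O_p(1)$, or equivalently $\|X_{k+1}-x^*\|=\mathcal O_p(\epsilon_k)$.

**Definition 3.3.** *(i) A number $t>1$ is* attainable *if every SupExponential$(\lambda,t)$ schedule admits one recursion that is efficient whenever Assumptions 3.1 and 3.2 hold.*

*(ii) A number $\sigma$ is a* barrier *if the following holds under Gaussian noise. For every schedule with $\limsup_k\sigma^{-k}\log m_k=\infty$, every recursion fails to be efficient on $f_p$ for Lebesgue-almost every $p\in\mathcal P$.*

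No number larger than a barrier is attainable. The *threshold* is the supremum of the attainable numbers.

## 4. AN EXAMPLE

The following informal calculation is not used in the proofs. Let $d=1$ and $q=2$. Write $r_l=\epsilon_{k-l-1}$ for the typical distance from $X_{k-l}$ to $x^*$, so that the observation at $X_{k-l}$ has error about $r_l^t$. Newton's step leaves an error $r_0^2$, which is why it needs $t<2$.

Now let $2\le t<3$, and interpolate the last three observed *derivatives* by a quadratic. This estimates $f'''$ to within $r_2^{t-2}$, and hence $f''(X_k)$ to within $r_1r_2^{t-2}$. The corrected step leaves an error $r_0^2r_1r_2^{t-2}$. This is below the new sampling error $r_0^t$ when
$$2+t^{-1}+(t-2)t^{-2}>t,$$
that is, when $t<2.48119\ldots$. Old function values, which help when the data are exact, are too noisy to contribute. Theorem 7.2 shows that no recursion has a larger threshold.

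## 5. AN EFFICIENT RECURSION WITH MEMORY

We first reduce attainability to a statement about polynomials. Along a sequence of instances in which a parameter $\rho$ tends to $0$, write $A\preceq B$ if $\|A\|\le\rho^{-o(1)}B$.

**Definition 5.1.** *A number $t\in(1,q+1)$ is* recoverable *if there are $N\ge1$, a nonzero polynomial $\Delta$ on $(\mathbb R^d)^N$, and $\gamma>t-q$ with the following property. If $g\in\mathcal G$, $u=(u_1,\dots,u_N)$, and $r_1,\dots,r_N$ vary with $\rho\to0$ so that, for $1\le l\le N$,*
$$r_l=\rho^{t^{-l}+o(1)},\quad u_l\preceq1,\quad 1/\Delta(u)\preceq1,\quad g\preceq1,\quad Jg(r_lu_l)\preceq r_l^t,\tag{5.1}$$
*then $g_q\preceq\rho^\gamma$.*

Every $t\in(1,q)$ is recoverable, with $\gamma=0$.

**Proposition 5.2.** *Every recoverable $t$ is attainable.*

*Proof.* Fix $\gamma'$ with $t-q<\gamma'<\min(\gamma,1)$. There is $\eta>0$ such that $\|g_q\|\le\rho^{\gamma'}$ whenever $\rho\le\eta$ and all the $o(1)$ terms in (5.1) are at most $\eta$ in absolute value. Otherwise, counterexamples with $\eta\to0$ would contradict Definition 5.1. Choose $s\in(t,q+\gamma')$ with $t^{-l}-s^{-l}<\eta/2$ for $l\le N$.

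*The recursion.* It runs in attempts, the first of which begins at iteration $0$. An attempt beginning at iteration $k_0$ proceeds as follows, with $k_1=2k_0+1$.

1. Start from $X_{k_0}=0$ and take the steps $X_k\mapsto X_k-Y_k^0$ for $k_0\le k<k_1$. Use the resulting point as the center $\bar X_k$ for $k_1\le k\le k_1+N$.

2. Set $\rho_{k_1}=e^{-\sqrt{k_1}}$ and $\rho_{k+1}=\max(\rho_k^s,\epsilon_k)$. For $k\ge k_1$, let $X_k=\bar X_k+\rho_kV_k$, where $V_k$ is a fresh uniform point of $[0,1]^d$. If the test $\|Y_k^0\|\le k^3\rho_k$ fails, begin a new attempt at iteration $k+1$.

3. If the test is passed and $k\ge k_1+N$, let $P_k$ minimize
$$\|P(X_k+\cdot)\|^2+\sum_{j=k-N}^{k-1}\rho_{j+1}^{-2}\|JP(X_j)-Y_j\|^2\tag{5.2}$$
over polynomial maps $P$ of degree at most $2q-1$ with $JP(X_k)=Y_k$. Let $\bar X_{k+1}$ be the lexicographically first minimizer of $\|P_k(x)\|$ over $\|x-X_k\|\le k^4\rho_k$.

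Since $\log\epsilon_k/\log\epsilon_{k-1}\to t<s$, the sequence of radii started at any fixed $k_1$ eventually satisfies $\rho_{k+1}=\epsilon_k$. This fact for small $k_1$, and induction for large $k_1$, show that for all large $k$, uniformly in $k_1\le k$,
$$\epsilon_{k-1}\le\rho_k\le e^{-\sqrt k},\qquad \rho_k^s\le\rho_{k+1}\le C\rho_k^t.\tag{5.3}$$
In particular, every power of $k$ is $\rho_k^{-o(1)}$.

*Two almost sure bounds.* By Markov's inequality and the Borel–Cantelli lemma, $\|\xi_k\|\le k^2$ for all large $k$.

Put $U_j=(X_j-x^*)/\rho_j$ at iterations governed by step 2. At other iterations, let $U_j$ be an independent uniform point of $[0,1]^d$. Each $U_j$ has conditional density at most $1$ given its predecessors, so any $N$ consecutive ones have joint density at most $1$. The polynomial sublevel-set inequality [6] gives $a>0$ such that
$$\mathrm{Leb}\{u:\|u\|_\infty\le R,\ |\Delta(u)|\le\delta\}\le CR^{dN}\delta^a\qquad(R\ge1,\ \delta>0).$$
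Hence, for a large constant $A$, almost surely for all large $k$,
$$\max_{1\le l\le N}\|U_{k-l}\|\le k^4\quad\Longrightarrow\quad|\Delta(U_{k-1},\dots,U_{k-N})|\ge k^{-A}.\tag{5.4}$$
Fix a sample path on which both bounds hold.

*One step.* Suppose $k$ is large and step 3 is executed. The passed tests give $\|X_j-x^*\|\le k^4\rho_j$ for $k-N\le j\le k$. Let $T$ be the Taylor polynomial of $f$ at $X_k$ of degree $2q-1$, with its terms of degree below $q$ changed so that $JT(X_k)=Y_k$. For $\|x-X_k\|\le1$,
$$\|J(T-f)(x)\|\le C\big(\epsilon_k\|\xi_k\|+\|x-X_k\|^{q+1}\big).\tag{5.5}$$
Both $\epsilon_j$ and $\rho_j^{q+1}$ are at most $\rho_{j+1}$. So (5.2) is at most $k^C$ at $T$, and therefore also at $P_k$. Each component $g$ of $(P_k-T)(X_k+\cdot)$ thus lies in $\mathcal G$ and satisfies
$$\|g\|\le k^C,\qquad\|Jg(X_{k-l}-X_k)\|\le k^C\rho_{k-l}^t\quad(1\le l\le N).$$

Take $\rho=\rho_k$, $r_l=\rho_{k-l}$, and $u_l=(X_{k-l}-X_k)/r_l$. The difference $u_l-U_{k-l}$ decays faster than any power of $k$. By (5.3) and (5.4), condition (5.1) holds with tolerance $\eta$, so $\|g_q\|\le\rho_k^{\gamma'}$. Together with (5.5), this shows that on the ball used in step 3,
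$$\|P_k-f\|\le C\epsilon_k\|\xi_k\|+k^C\rho_k^{q+\gamma'}\le C\epsilon_k\|\xi_k\|+\rho_k^s=:\delta_k.$$
That ball contains $x^*$, so $\|f(\bar X_{k+1})\|\le2\delta_k$. Consequently,
$$\|X_{k+1}-x^*\|\le C(1+\|\xi_k\|)\rho_{k+1}.\tag{5.6}$$

*Conclusion.* If an attempt begins late enough, step 1 produces a center within $C2^{-k_0}$ of $x^*$. For $k_1\le k\le k_1+N$ this error is smaller than $\rho_k$, because $\rho_k\ge\exp(-s^N\sqrt{k_1})$. So the first $N+1$ tests are passed, and by (5.6) so are all later ones.

Hence some attempt lasts forever. In that attempt, (5.6) holds with $\rho_{k+1}=\epsilon_k$ for all large $k$. Since $\|\xi_k\|=\mathcal O_p(1)$, the recursion is efficient. □

The next lemma measures what can be learned from the $\nu_l$ highest observed derivatives at the $l$th previous point.

**Lemma 5.3.** *Let $w_1>\dots>w_L>0$ and $|z_l|=\rho^{w_l+o(1)}$. Let $\varphi$ be as in (2.1), with $\varphi\preceq1$ and $J\varphi(z_l)\preceq|z_l|^t$ for all $l$. If $\nu_1,\dots,\nu_L$ are positive integers with partial sums $n_l\le q$, then $b_0\preceq\rho^\gamma$, where*
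$$\gamma=\min\Big\{\sum_{i\le L}\nu_iw_i,\ \ \min_{l\le L}\Big[(t-n_l)w_l+\sum_{i<l}\nu_iw_i\Big]\Big\}.$$

*Proof.* Suppose not. Pass to a subsequence on which $\log|b_n|/\log\rho\to e_n\in[0,\infty]$ for every $n$, with $e_0<\gamma$. Put $\mu(w)=\min_n(e_n+nw)$ and $n_0=0$. We show by induction that some minimizing index at $w_l$ is at least $n_l$.

Assume this for all $i<l$. For each such $i$, every minimizing index at $w<w_i$ is at least $n_i$. Integrating the slope of $\mu$ gives
$$\mu(w_l)\le e_0-\sum_{i<l}\nu_i(w_i-w_l)<(t-\nu_l)w_l.\tag{5.7}$$
Consider (2.1) at $x=z_l$ for $1\le i\le\nu_l$. The left sides are $\preceq\rho^{(t-\nu_l)w_l}$. If at most $\nu_l$ indices were minimizing, Lemma 2.1 would express their terms $b_nz_l^n$ as fixed linear combinations of the left sides and the other terms. These are all smaller by a positive power of $\rho$, which is impossible. So there are at least $\nu_l+1$ minimizing indices, each at least $n_{l-1}$. This completes the induction.

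The first inequality in (5.7) now also applies with $l=L+1$ and $w_{L+1}=0$. It gives $0\le\mu(0)\le e_0-\sum_i\nu_iw_i<0$, a contradiction. □

## 6. LOWER BOUNDS

Throughout this section the noise is Gaussian, and we assume:

**(E)** *For the given schedule, some recursion is efficient on $f_p$ for all $p$ in a set $\mathcal A\subset\mathcal P$ of positive measure.*

To show that $\sigma$ is a barrier, we must deduce from (E) that $\log m_k=\mathcal O(\sigma^k)$. At iteration $k$, write $r_l=\epsilon_{k-l-1}$. The observation at $X_{k-l}$ then has noise level $r_{l-1}$, and $r_{l-1}/r_l\to0$ as $k\to\infty$.

**Definition 6.1.** *A deterministic positive sequence $\beta_k$ is* hidden *if there are $N\ge0$ and an open, $GL_d(\mathbb R)$-invariant set $\Omega\subset(\mathbb R^d)^{N+1}$ of full measure with the following property. For each compact $K\subset\Omega$, all large $k$, and all $(u_0,\dots,u_N)\in K$, some $g\in\mathcal G$ satisfies*
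$$\|g\|\le Cr_N,\qquad\|Jg(r_lu_l)\|\le Cr_{l-1}\ \ (1\le l\le N),\qquad|g(r_0u_0)|\ge c\beta_kr_0^q,\tag{6.1}$$
*where $c,C$ do not depend on $k$ or on $u\in K$.*

**Lemma 6.2.** *Under (E), every hidden sequence satisfies $\beta_k\epsilon_{k-1}^q=\mathcal O(\epsilon_k)$.*

*Proof.* Give the coefficients of $p$ independent standard normal priors. Let $\mathbb P$ be the resulting joint law, and put $\mathbb P_{\mathcal A}=\mathbb P(\,\cdot\mid p\in\mathcal A)$. By dominated convergence, $(X_k-x^*)/\epsilon_{k-1}$ is tight under $\mathbb P_{\mathcal A}$.

The rule for choosing iterates contributes no factor depending on $p$ to the likelihood. Hence, under $\mathbb P$ and given $\mathcal F_k$, the components of $p$ are independent and Gaussian, with common precision form
$$\Pi_k(g)=\|g\|^2+\sum_{j\le k}\epsilon_j^{-2}\|J(\chi g)(X_j)\|^2.$$
So $f_p(X_{k+1})$ is conditionally Gaussian with covariance $S_k^2I$, where
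$$S_k=\sup_{g\ne0,\ \deg g<2q}\frac{|(\chi g)(X_{k+1})|}{\Pi_k(g)^{1/2}}.\tag{6.2}$$
It follows that $\mathbb P(\|f_p(X_{k+1})\|\le M\epsilon_k,\ S_k\ge R\epsilon_k)\le M/R$ for all $M,R>0$. Thus $S_k/\epsilon_k$ is tight under $\mathbb P_{\mathcal A}$.

We next show that the noise forces the iterates into general position. Taking $g=1$ in (6.2) gives $S_k\ge c\epsilon_k$ when $\|X_{k+1}\|\le1$. So on $\{\|X_j\|\le1\}$, the vector $Z_j=Y_j^0/\epsilon_{j-1}$ has uniformly bounded conditional density given $\mathcal F_{j-1}$. Put $Z=(-Z_k,Z_{k-1},\dots,Z_{k-N})$. Successive conditioning gives, for Borel sets $B$,
$$\mathbb P_{\mathcal A}(Z\in B)\le C\,\mathrm{Leb}(B)+o(1).$$
Every subsequential limit law of $Z$ is therefore absolutely continuous.

Define $u_0=(X_{k+1}-X_k)/r_0$ and $u_l=(X_{k-l}-X_k)/r_l$ for $1\le l\le N$. Under $\mathbb P_{\mathcal A}$, the tuple $u$ is tight and $Z=Df_p(x^*)u+o_p(1)$, with the matrix acting on each entry. Since $\Omega$ is invariant and has full measure, every limit law of $u$ is concentrated on $\Omega$.

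Suppose now that $\beta_kr_0^q/\epsilon_k\to\infty$ along a subsequence. Passing to a further subsequence, we find a compact $K\subset\Omega$ such that, with $\mathbb P_{\mathcal A}$-probability at least $1/2$, we have $u\in K$ and $\|X_j\|\le3/4$ for $k-N\le j\le k+1$.

On this event, take $g$ from (6.1) and use $g(\cdot-X_k)$ in (6.2). In $\Pi_k$, the term $j=k$ vanishes and the preceding $N$ terms are bounded. The remaining terms total at most $Cr_N^2(1+\sum_{j<k-N}\epsilon_j^{-2})\le C$. Hence $S_k\ge c\beta_kr_0^q$, contradicting the tightness of $S_k/\epsilon_k$. □

**Lemma 6.3.** *Assume (E). Let $\sigma=q+\theta$ with $\theta>0$, and let $\beta_k$ be hidden. Suppose that, for large $k$, we have $\beta_k\ge\rho^\theta$ whenever $\rho\in(0,1)$ satisfies*
$$r_l\ge\rho^{\sigma^{-l}},\qquad r_{l-1}/r_l^q\ge\rho^{\theta\sigma^{-l}}\qquad(1\le l\le N).\tag{6.3}$$
*Then $\log m_k=\mathcal O(\sigma^k)$.*

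*Proof.* Let $a_j=-\log\epsilon_j$. Let $D_k$ be the least $D$ such that $a_j\le D\sigma^j$ for $0\le j\le k$ and $a_j-qa_{j-1}\le D\theta\sigma^{j-1}$ for $1\le j\le k$. Then $\rho=\exp(-D_{k-1}\sigma^{k-1})$ satisfies (6.3). Lemma 6.2 gives
$$a_k-qa_{k-1}\le D_{k-1}\theta\sigma^{k-1}+C,$$
and hence $a_k\le D_{k-1}\sigma^k+C$. So $D_k\le D_{k-1}+C\sigma^{-k}$, and $D_k$ is bounded. □

We now construct a hidden sequence from a polynomial whose $h_i$ highest observed derivatives vanish at the $i$th relevant past iterate.

**Proposition 6.4.** *Let $\sigma=q+\theta$ with $\theta>0$, and put*
$$\Psi_i=(\theta+q-H_i-1)\sigma^{-i}+\sum_{l<i}h_l\sigma^{-l}.$$
*If $\Psi_i\le\theta\sigma^{d-1}$ for all $i\ge1$, then $\sigma$ is a barrier.*

*Proof.* For large $i$ we have $\Psi_i=\theta\sigma^{-i}+\sum_lh_l\sigma^{-l}$. We can therefore fix $L$ such that $H_L=q-1$ and
$$\sigma^{-L}+\sum_lh_l\sigma^{-l}\le\theta\sigma^{d-1}.\tag{6.4}$$
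Let $N=d-1+L$, and let $\Omega$ consist of the tuples in which any $d$ vectors are independent. Let $\ell$ be a linear form of norm one vanishing on $u_1,\dots,u_{d-1}$. Put $R_i=r_{d-1+i}$ for $0\le i\le L$, and $y_i=R_i\ell(u_{d-1+i})$ for $1\le i\le L$. On compact subsets of $\Omega$, the numbers $|y_i|/R_i$ and $|\ell(u_0)|$ are bounded above and away from zero.

Set $\omega_0=1$, and $\omega_n=\omega_{n-1}/R_i$ for $H_{i-1}<n\le H_i$. We seek
$$\varphi(x)=\sum_{n=0}^{q-1}\zeta_n\omega_nx^{q+n},\qquad\zeta_0=1,$$
such that $\varphi^{(q-j)}(y_i)=0$ for $1\le j\le h_i$ and $1\le i\le L$. Let
$$M_i=\max_n\omega_nR_i^n=R_i^{H_i}\prod_{l\le i}R_l^{-h_l}.$$
The ratio $\omega_nR_i^n/M_i$ equals $1$ for $H_{i-1}\le n\le H_i$, and tends to $0$ for other $n$.

Write the equations at $y_i$ in the form (2.1) and divide them by $M_i$. Up to $o(1)$, the resulting square system for $\zeta_1,\dots,\zeta_{q-1}$ is block triangular with bounded entries. Its diagonal blocks have bounded inverses by Lemma 2.1. So for large $k$ it has a bounded solution.

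By (2.1), the remaining derivatives at $y_i$ of order below $q$ are $\mathcal O(M_iR_i^{h_i+1})$. Hence
$$\|J\varphi(y_i)\|\le CR_i^{H_i+1}\prod_{l<i}R_l^{-h_l},\qquad\|\varphi\|\le C\prod_{l\le L}R_l^{-h_l}.$$
Also $|\varphi(r_0\ell(u_0))|\ge cr_0^q$, since $\omega_nr_0^n\to0$ for $n\ge1$. Define
$$\beta_k=\min\Big\{R_L\prod_{l\le L}R_l^{h_l},\ \ \min_{1\le i\le L}\frac{R_{i-1}}{R_i^q}\,R_i^{q-H_i-1}\prod_{l<i}R_l^{h_l}\Big\}.$$
The polynomial $g=\beta_k\,\varphi\circ\ell$ has $Jg(r_lu_l)=0$ for $1\le l<d$, and the bounds above give the rest of (6.1). So $\beta_k$ is hidden.

Under (6.3), the first entry in the minimum is at least $\rho^\theta$ by (6.4). The entry indexed by $i$ is at least $\rho^{\sigma^{1-d}\Psi_i}\ge\rho^\theta$. Lemma 6.3 completes the proof. □

## 7. THRESHOLDS FOR EFFICIENCY

By Proposition 5.2, the attainability claims below require only that we verify recoverability for $t\ge q$. We start with bounds that hold in all cases.

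**Theorem 7.1.** *(All orders and dimensions.) Let $\sigma_-<\sigma_+$ be the roots in $(q,q+1)$ of*
$$(\sigma_--q)\sigma_-^d=\lfloor q/2\rfloor,\qquad(\sigma_+-q)\sigma_+^d=\lfloor q/2\rfloor+\tfrac12.$$
*Every $t\in(1,\sigma_-)$ is attainable, and $\sigma_+$ is a barrier.*

*Proof.* Let $q\le t<\sigma_-$. Take $N=d$ and $\Delta=\det(u_1,\dots,u_d)$, and assume (5.1). For $l<d$, the derivatives of order $q-1$ at $r_lu_l$ give
$$g_q[u_l,\cdot,\dots,\cdot]\preceq r_l^{t-1}+r_l\preceq r_d^{h_1}.$$
Apply Lemma 5.3 to $\varphi(x)=g(xu_d)$ with $L=1$, $z_1=r_d$, and $\nu_1=h_1$. Since $t-h_1\ge h_1$, it gives $g_q(u_d)\preceq r_d^{h_1}$. We have now bounded every entry of $g_q$ in the basis $u_1,\dots,u_d$. Thus $g_q\preceq\rho^{h_1t^{-d}}$, and $h_1t^{-d}>t-q$ as required.

For the barrier, write $\sigma=\sigma_+=q+\theta$. By Proposition 6.4 it suffices to show $\sigma\Psi_i\le h_1+\frac12$. We have $\sigma\Psi_1=\theta+\lceil q/2\rceil-1$. For even $q$ this is below $h_1$. For odd $q$ it equals $h_1+\theta$, and $\theta=q/(2\sigma^d)<\frac12$. For $i\ge2$,
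$$\sigma\Psi_i\le h_1+\frac{\theta+q-h_1-1}{\sigma}\le h_1+\frac{\theta+(q-1)/2}{q+\theta}\le h_1+\tfrac12.\qquad\square$$

In one dimension, a longer memory closes the gap.

**Theorem 7.2.** *(Scalar problems.) Let $d=1$, and let $v$ be the least positive integer such that $2^v$ does not divide $q$. Let $\tau$ be the root in $(q,q+1)$ of*
$$\tau-q=\frac1{1-\tau^{-v}}\sum_{l=1}^v\Big\lfloor\frac q{2^l}\Big\rfloor\tau^{-l}.\tag{7.1}$$
*Every $t\in(1,\tau)$ is attainable, and $\tau$ is a barrier.*

*Proof.* The right side of (7.1) is positive, decreasing in $\tau$, and below $1$ at $q+1$. So the root exists and is unique. Let $\bar h_l(t)$ be the average of $h_1,\dots,h_l$ with weights proportional to $t^{-1},\dots,t^{-l}$. It is nonincreasing in $l$, and (7.1) says that $(\tau-1)(\tau-q)=\bar h_v(\tau)$.

Let $t=q+\theta\in[q,\tau)$, so that $(t-1)\theta<\bar h_v(t)$. Take $N=v$ and $\Delta=u_1\cdots u_v$. Apply Lemma 5.3 with $z_l=r_lu_l$, with $\nu_l=h_l$ for $l<v$, and with $\nu_v=h_v+1$. Then $n_l=q-h_l$ for all $l\le v$. Since $\theta<1$, the lemma yields
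$$\gamma=\min_{l\le v}\Big(\theta t^{-l}+\sum_{i\le l}h_it^{-i}\Big).$$
The $l$th expression exceeds $\theta$ exactly when $(t-1)\theta<\bar h_l(t)$, which holds for every $l\le v$. So $t$ is recoverable.

Now let $\sigma=\tau=q+\theta$. Define $\kappa_0=\theta$ and $\kappa_i=\sigma\kappa_{i-1}-h_i$. The condition $\Psi_i\le\theta$ is equivalent to
$$\kappa_i\ge\theta-1+(q-H_i-h_i).$$
It therefore suffices that $\kappa_i\ge0$ for $i<v$ and $\kappa_i\ge\theta$ for $i\ge v$. Equation (7.1) says that $\kappa_v=\theta$, and running the recursion backward gives the first claim. For $i>v$ we have $h_i\le\bar h_v(\sigma)=(\sigma-1)\theta$, so the second claim follows by induction. Proposition 6.4 applies. □

For odd $q$, equation (7.1) gives $\tau=\frac12\big(q+1+\sqrt{q^2-1}\big)$. For $q=2$ it gives $\tau^3-2\tau^2-2\tau+2=0$, as in Section 4. By comparison, Hermite interpolation of exact values of $f$ and $f'$ at just two iterates has order $1+\sqrt3\approx2.73$ [12]. So the rule of [9], that every exponent below the deterministic order is efficient, does not extend to recursions with memory.

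We turn to $q=2$ in arbitrary dimension. For $u_1,\dots,u_N\in\mathbb R^d$, consider the following linear equations on a cubic form $\Gamma$:
$$\Gamma[u_i,u_j,u_j]=0\qquad(1\le i<j\le N).\tag{7.2}$$
Let $N_d$ be the least $N\ge d$ such that, for generic $u$, these equations imply $\Gamma(u_d)=0$. Thus $N_d$ is found by comparing the generic ranks of two explicit matrices.

To estimate it, we use the cubic case of the Alexander–Hirschowitz theorem [1, 2]. This states that, at $n$ generic points of $\mathbb R^d$, the equations $\nabla\Gamma(u_j)=0$ have rank $\min\{nd,\binom{d+2}3\}$, unless $(d,n)=(5,7)$.

**Lemma 7.3.** *Let $A_d=(d+1)(d+2)/6$. Then $N_d>d$ and $A_d\le N_d\le A_d+d+1$. Moreover, $N_d=2d$ for $d\le4$.*

*Proof.* Generically, $u_1,\dots,u_d$ is a basis. The cube of the last coordinate in this basis shows that $N_d>d$. For $j>d$, the equations (7.2) say that $\nabla\Gamma(u_j)=0$.

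Note that $\binom{d+2}3=dA_d$. If $N-d>A_d$, the Alexander–Hirschowitz theorem forces $\Gamma=0$. If $d\le N<A_d$, it shows that the functionals $\Gamma[u_i,u_j,u_j]$ with $i\le d$ and $j\le N$ are independent, so (7.2) leaves $\Gamma(u_d)$ free. This proves the bounds.

Now let $d\le4$. Vanishing of the gradient at the $d$ coordinate vectors is a set of $d^2$ independent conditions. It leaves the span $\mathcal M$ of the squarefree cubic monomials, which has dimension $0,0,1,4$ for $d=1,2,3,4$.

For $d=3$, the functional in (7.2) with $(i,j)=(1,2)$ is generically nonzero on $\mathcal M$. For $d=4$, those with $(i,j)=(1,2),(1,3),(2,3),(1,4)$ are generically independent on $\mathcal M$. To see this, write $\Gamma=3\sum_ib_i\prod_{j\ne i}x_j$ and take
$$u_1=(1,0,0,0),\quad u_2=(0,1,1,0),\quad u_3=(1,1,1,1),\quad u_4=(0,0,1,1).$$
The four functionals become $b_4$, $\ b_2+b_3+b_4$, $\ 2b_1+b_2+b_3+2b_4$, and $b_2$.

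If $N=2d$, take $u_{d+1},\dots,u_{2d}$ as coordinate vectors. Then (7.2) forces $\Gamma=0$. If $N=2d-1$, take $u_d,\dots,u_{2d-1}$ as coordinate vectors. The functionals with $j<d$ are independent on $\mathcal M$, so we can make them vanish while prescribing the gradients at these $d$ points freely. Hence $\Gamma(u_d)$ is again free. □

**Theorem 7.4.** *(Newton's information.) Let $q=2$ and $d\ge1$, and let $\tau$ be the root in $(2,3)$ of*
$$\tau-2=\frac{\tau^{-d}}{1-\tau^{-N_d}}.\tag{7.3}$$
*Every $t\in(1,\tau)$ is attainable, and $\tau$ is a barrier.*

*Proof.* The right side of (7.3) is positive, decreasing, and below $1$ at $3$, so the root exists and is unique. Write $g\in\mathcal G$ as $\frac12Q+\frac13\Gamma$, with $Q$ quadratic and $\Gamma$ cubic. Then
$$\nabla g(r_lu_l)=r_l\big(Q[u_l,\cdot]+r_l\Gamma[u_l,u_l,\cdot]\big).\tag{7.4}$$

*Attainability.* Let $t=2+\theta\in[2,\tau)$ and $N=N_d$. Over the field of rational functions of $u$, the functional $\Gamma(u_d)$ is a linear combination of those in (7.2). Let $\Delta$ be a common denominator of the coefficients, multiplied by $\det(u_1,\dots,u_d)$.

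Assume (5.1). By (7.4), $Q[u_i,\cdot]\preceq r_i$ for every $i$. For $i<j$ we have $r_i\preceq r_j^t$, so evaluating (7.4) with $l=j$ on $u_i$ gives
$$\Gamma[u_i,u_j,u_j]\preceq r_j^{t-2}+r_i/r_j\preceq r_N^\theta.$$
Hence $\Gamma(u_d)\preceq r_N^\theta$. Now (7.4) with $l=d$ gives $Q[u_d,u_d]\preceq r_dr_N^\theta$. The other entries of $Q$ in the basis $u_1,\dots,u_d$ are $\preceq r_d^t$, which is smaller. So $Q\preceq\rho^\gamma$ with $\gamma=t^{-d}+\theta t^{-N}$, and $\gamma>\theta$ because $t<\tau$.

*Barrier.* Assume (E). The sequence $\beta_k=r_0$ is hidden, as we see by taking $N=0$, $\Omega=\{u_0\ne0\}$, and $g(x)=r_0\|x\|^2$. Lemma 6.2 therefore gives $\epsilon_{k-1}^3=\mathcal O(\epsilon_k)$, that is,
$$r_l^3=\mathcal O(r_{l-1}).\tag{7.5}$$

Let $\sigma=\tau=2+\theta$, and choose $N\ge N_d$ with $\sigma^{-N}\le\theta\sigma^{-N_d}$. Consider the system (7.2) for $u_1,\dots,u_{N_d-1}$ only. Let $\Omega$ be the set where any $d$ of $u_0,\dots,u_N$ are independent, and where this system has its generic rank both with and without the extra functional $\Gamma(u_d)$. This set is open, invariant, and of full measure.

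By the minimality of $N_d$, the system has a solution with $\Gamma(u_d)=1$ at every point of $\Omega$. Since the ranks are constant, the solution of least norm is continuous in $u$, and so is bounded on compact sets. With this $\Gamma$, define a symmetric form $Q$ by
$$Q[u_i,u_j]=-r_i\Gamma[u_i,u_i,u_j]\qquad(1\le i\le j\le d),$$
and let $G=\frac12Q+\frac13\Gamma$. All estimates below are uniform on compact subsets of $\Omega$.

We have $Q[u_i,\cdot]=\mathcal O(r_i)$ for $1\le i\le N$. Hence $G(r_lu_l)=\mathcal O(r_l^3)$ and $\nabla G(r_lu_l)=\mathcal O(r_l^2)$ for $1\le l\le N$.

For $l<N_d$ the gradient is much smaller. Evaluate (7.4) on a basis vector $u_i$, $i\le d$. If $i\ge l$, the result is zero by the definition of $Q$. If $i<l$, the cubic term vanishes by (7.2), leaving $\mathcal O(r_lr_i)$. Together with (7.5), this gives
$$JG(r_lu_l)=\mathcal O(r_{l-1})\qquad(1\le l<N_d).$$

Finally, $Q[u_d,u_d]=-r_d$, and the other entries of $Q$ are $o(r_d)$. The coefficient of $u_d$ in the expansion of $u_0$ is bounded away from zero, and $r_0=o(r_d)$. So $|G(r_0u_0)|\ge cr_dr_0^2$.

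Put $B_k=\min\{r_N,\ \min_{N_d\le l\le N}r_{l-1}/r_l^2\}$. Then $g=B_kG$ satisfies (6.1) with $\beta_k=B_kr_d$, so this sequence is hidden. Under (6.3),
$$\beta_k\ge\rho^{\theta\sigma^{-N_d}+\sigma^{-d}}=\rho^\theta,$$
where the equality is (7.3). Lemma 6.3 completes the proof. □

For $d\le4$, equation (7.3) reads $(\tau-2)(\tau^d-\tau^{-d})=1$, which gives the values in Section 1.1. For every $d$, Lemma 7.3 places $\tau$ within $2^{-d^2/6}$ of the root of $(t-2)t^d=1$. Memory thus enlarges the efficient regime of Newton's method in every dimension, but the largest possible gain is asymptotic to $2^{-d}$.

## 8. Concluding Remarks

In the setting of Section 3, the limit $t<q$ of [9] can always be exceeded by reusing old observations. For $d=1$ or $q=2$ we have found the exact threshold $\tau$. Under Gaussian noise and any schedule with $m_{k+1}/m_k\to\infty$, a recursion that is efficient throughout our problem class needs at least $\log\log W/\log\tau-\mathcal O(1)$ calls to reach work $W$. The leading constant can be approached arbitrarily closely. Several questions remain.

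1. We do not decide whether the endpoint $t=\tau$ is attainable. For $q\ge3$ and $d\ge2$ we prove only the bounds of Theorem 7.1.

2. Counting the equations in (7.2) suggests that $N_d=d+\lceil(d^2+5)/6\rceil$. We have proved this formula only for $d\le4$. Theorem 7.4 does not depend on it.

3. As in [9], the schedule is deterministic and the simulation is run at the iterate whose error is measured. Our barriers do not cover random sample sizes, or procedures that simulate at one point and report another. For $d\ge2$ they concern general root finding, and the exact threshold may differ when $f$ is known to be a gradient.
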